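# Superpositions of low-dimensional dual-feasible functions and lower bounds for the vector packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-feasible functions give lower bounds for the $m$-dimensional vector packing problem, and they are closed under convex combination and composition. We ask whether functions of a fixed number $d$ of variables, combined in this way in a bounded number of layers, can approach the column generation bound in every dimension. They cannot. For every $d\ge2$ and every depth, the worst-case ratio between the two bounds is at least $(d+2)/(d+1)$ in dimension $d+2$. It is at least $2-\varepsilon$ once $m$ is large in terms of $d$ and $\varepsilon$.

On the other hand, for fixed $m$ and $\varepsilon$, two-dimensional functions at depth $O(\log n)$ achieve the ratio $1+\varepsilon$ on all instances with $n$ item types. If $2\le d\le m-2$ and $\varepsilon<1/(d+1)$, depth $\Omega(\log n/\log\log n)$ is necessary. Our construction also shows that no fixed number of rounds of split cuts brings the worst-case integrality gap of integer knapsack problems with four constraints below $4/3$.

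**Keywords:** Dual-feasible functions; Vector packing problem; Worst-case analysis; Split cuts

## 1. Introduction

In the $m$-dimensional vector packing problem ($m$D-VPP), items that consume $m$ independent resources must be assigned to as few identical bins as possible. The linear relaxation of the column generation model gives a strong lower bound $z_{CG}$, but it is expensive to compute (Caprara and Toth, 2001). For $m=1$, dual-feasible functions are the usual cheap substitute (Clautiaux et al., 2010).

Alves et al. (2014) introduced their $m$-dimensional counterparts, the vector packing dual-feasible functions (VP-DFFs). They showed that some VP-DFF attains $z_{CG}$ on each instance. They also showed that the class is preserved by convex combination and by composition with 1-dimensional functions, which is how they obtained their first family.

Composition works equally well with an outer function of $d$ variables. This suggests a question. *Is there a dimension $d$ whose functions suffice, in the sense that a bounded number of layers of them approximates $z_{CG}$ arbitrarily well in any fixed dimension $m$?* If so, the search for good functions could be confined to dimension $d$. For continuous functions, two variables suffice by the Kolmogorov–Arnold theorem (Kolmogorov, 1957). Hrubeš (2013) raised the corresponding question for non-decreasing functions. We are not aware that it has been asked for dual-feasible functions.

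The closest results concern cutting planes. Cook et al. (1990) described a mixed-integer set of infinite split rank, and Dash and Günlük (2013) extended it to multi-branch splits. In such examples the gap still tends to zero with the number of rounds (Owen and Mehrotra, 2001). Bodur et al. (2018) introduced the $d$-aggregation closure of packing problems. They bounded its rank from below by a logarithm of the integrality gap, and Bodur et al. (2019) did the same for the split closure. Since that gap is at most $m+1$, these bounds are constant for fixed $m$.

In the positive direction, Pritchard (2010) gave polynomial-size linear programs with gap $1+\varepsilon$ for knapsack problems with a fixed number of constraints. For 0/1 problems, Eisenbrand et al. (2026) showed that boundedly many Gomory rounds approximate every valid inequality supported on the items that are large in a few rows. Bhardwaj and Narayanan (2026) bounded the split rank of pure integer programs by a polynomial in the encoding length. None of these results decides our question.

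We answer it in the negative, and we determine the required depth up to a factor $\log\log n$.

- For every $d\ge2$, superpositions of any fixed depth lose a factor of at least $(d+2)/(d+1)$ in the worst case in dimension $d+2$. Our lower bound on the loss tends to 2 as $m$ grows, at a rate independent of the depth (Theorem 1). The functions may be chosen after seeing the instance, and there may be any number of them.
- For fixed $m$ and $\varepsilon$, two-dimensional functions at depth $O(\log n)$ lose a factor of at most $1+\varepsilon$ (Theorem 2). For $2\le d\le m-2$ and $\varepsilon<1/(d+1)$, depth $\Omega(\log n/\log\log n)$ is necessary (Corollary 3).

Section 2 fixes the notation. Section 3 defines superpositions and relates them to cutting planes. Bounded depth is treated in Section 4 and logarithmic depth in Section 5. Section 6 lists what remains open.

## 2. The vector packing problem

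An instance consists of $n$ item types with nonzero sizes $\ell_1,\dots,\ell_n\in[0,1]^m$ and positive integer demands $b_1,\dots,b_n$. We write $w$ for the all-ones vector of any dimension, and vector inequalities are componentwise. A *pattern* is a vector $a\in\mathbb N^n$ with $\sum_i a_i\ell_i\le w$. By linear programming duality,
$$z_{CG}=\max\{c\cdot b:\ c\ge0,\ c\cdot a\le1\text{ for every pattern }a\}.\tag{1}$$

A function $f:[0,1]^m\to[0,1]$ is an $m$-dimensional *VP-DFF* if $\sum_i x_i\le w$ implies $\sum_i f(x_i)\le1$ for every finite family of vectors, repetitions being allowed. It gives the bound
$$z[f]:=\sum_i b_if(\ell_i)\le z_{CG}.$$

## 3. Superpositions of dual-feasible functions

### 3.1. Definitions

**Definition 1.** Let $\mathcal S_{d,0}$ be the set of convex combinations of the $m$ coordinate projections. Let $\mathcal S_{d,k+1}$ be the set of convex combinations of functions
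$$x\mapsto F(f_1(x),\dots,f_d(x)),$$
where $F$ is any $d$-dimensional VP-DFF and $f_1,\dots,f_d\in\mathcal S_{d,k}$. The members of $\mathcal S_{d,k}$ are the *superpositions of depth $k$*. We set
$$z_{d,k}:=\sup_{f\in\mathcal S_{d,k}}z[f],\qquad \rho_{d,k}(m):=\sup\frac{z_{CG}}{z_{d,k}},$$
where the last supremum is over all instances of the $m$D-VPP.

By induction, every superposition is a VP-DFF. The sets $\mathcal S_{d,k}$ grow with $d$ and $k$, and Class I of Alves et al. (2014) is contained in $\mathcal S_{1,1}$.

Requiring each $F$ to be maximal would not change $z_{d,k}$. Indeed, every VP-DFF is dominated by a maximal one by Zorn's lemma, and maximal functions are non-decreasing (Alves et al., 2014, Theorem 1).

### 3.2. Relation with cutting planes

For a given instance and a given $d\ge2$, let
$$P_k:=\Big\{a\in\mathbb R^n_+:\ \sum_i a_if(\ell_i)\le1\text{ for all }f\in\mathcal S_{d,k}\Big\}.$$
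Thus $P_0=\{a\ge0:\sum_i a_i\ell_i\le w\}$. The sets $P_k$ decrease with $k$, and they are compact, convex and down-closed in $\mathbb R^n_+$. Each $P_k$ contains all patterns and the point $b/z_{d,k}$.

**Lemma 1.** *Let $\alpha^1,\dots,\alpha^d\in\mathbb R^n_+$ satisfy $\alpha^j\cdot a\le1$ on $P_k$, and let $Z:=\{a\in\mathbb N^n:\alpha^j\cdot a\le1\text{ for all }j\}$. Then $P_{k+1}\subseteq\operatorname{conv}Z$.*

**Proof.** The numbers $\alpha^j\cdot a$ with $a\in\mathbb N^n$ have no accumulation point. Hence there is a $\vartheta\in(0,1)$ such that, on $\mathbb N^n$, the inequality $\vartheta\alpha^j\cdot a\le1$ implies $\alpha^j\cdot a\le1$.

For each $j$, some $f_j\in\mathcal S_{d,k}$ satisfies $f_j(\ell_i)\ge\vartheta\alpha^j_i$ for all $i$. Otherwise, since $\mathcal S_{d,k}$ is convex, separation gives a nonzero $a\ge0$ with
$$\sup_{f\in\mathcal S_{d,k}}\sum_i a_if(\ell_i)\le\vartheta\alpha^j\cdot a.$$
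The supremum is positive. Scaling it to 1 gives a point $a\in P_k$ with $\alpha^j\cdot a>1$, which is impossible.

The set $\operatorname{conv}Z$ is a down-closed polyhedron containing the unit vectors. It is therefore described by $a\ge0$ and by inequalities $\beta\cdot a\le1$ with $\beta\in[0,1]^n$. Given such a $\beta$, let $F(y)$ be the largest $\beta_i$ with $(f_1(\ell_i),\dots,f_d(\ell_i))=y$, or 0 if there is no such $i$.

Every $a\in\mathbb N^n$ with $\sum_i a_if_j(\ell_i)\le1$ for all $j$ lies in $Z$, so $F$ is a VP-DFF. The function $F(f_1,\dots,f_d)\in\mathcal S_{d,k+1}$ is at least $\beta_i$ at $\ell_i$. Hence $\beta\cdot a\le1$ on $P_{k+1}$. □

The next lemma is the standard observation that a split cut needs only one aggregated inequality for each side of its disjunction.

**Lemma 2.** *For $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$,*
$$P_{k+1}\subseteq\operatorname{conv}\{a\in P_k:\ \pi\cdot a\le\pi_0\text{ or }\pi\cdot a\ge\pi_0+1\}.$$

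**Proof.** The right-hand side is compact and convex. It suffices to show that any strict inequality $\beta\cdot a<\beta_0$ valid for it is valid for $P_{k+1}$.

Let $U_1,U_2$ be the parts of $\{a\ge0:\beta\cdot a\ge\beta_0\}$ on the two sides of the disjunction. Since $P_k$ is down-closed, it is disjoint from the polyhedron $U_j+\mathbb R^n_+$. Strict separation gives $\alpha^j\ge0$ with $\alpha^j\cdot a\le1$ on $P_k$ and $\alpha^j\cdot a>1$ on $U_j$. Every point of $\mathbb N^n$ satisfying both inequalities $\alpha^j\cdot a\le1$ has $\beta\cdot a<\beta_0$, and Lemma 1 applies. □

The *$d$-aggregation closure* of a packing set is the intersection of the integer hulls of all systems of $d$ valid inequalities with nonnegative coefficients (Bodur et al., 2018). By induction, the two lemmas show that $P_k$ lies in both the $k$th $d$-aggregation closure and the $k$th split closure of $P_0$.

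## 4. Superpositions of bounded depth

Throughout this section, we fix integers $d\ge2$, $r\ge d+1$ and
$$m\ge(d+1)\binom r{d+1}+1.\tag{2}$$
The basic case is $r=d+1$ and $m=d+2$.

### 4.1. A family of items

There are $r$ classes of *large items*. Let $\mathcal T$ be the family of all $(d+1)$-element sets of classes, and write $T=\{T_0,\dots,T_d\}$ for $T\in\mathcal T$. We label $(d+1)|\mathcal T|$ of the first $m-1$ coordinates by the pairs $(T,j)$ with $0\le j\le d$.

A *level* is a number $(3d)^{-i}$, where $i$ is a positive integer. A large item of class $p$ is specified by a level $x_T$ for each $T\ni p$. If $p=T_i$, its size in coordinate $(T,j)$ is
$$\begin{cases}\frac23+x_T,&\text{if }i=j,\\[2pt] \frac1{3d}-x_T,&\text{if }i\ne j\text{ and }0\in\{i,j\},\\[2pt] \frac1{3d},&\text{otherwise.}\end{cases}$$
All its other coordinates are zero.

Take one item from each class of $T$, and let $\omega_{T,j}$ be the level that the item of class $T_j$ assigns to $T$. The resulting loads are
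$$1+\omega_{T,j}-\omega_{T,0}\ \text{ in }(T,j),\ j\ge1,\qquad 1+\omega_{T,0}-\sum_{j\ge1}\omega_{T,j}\ \text{ in }(T,0).\tag{3}$$
Distinct levels differ by a factor of at least $3d$. Hence all these loads are at most 1 if and only if
$$\omega_{T,0}=\max_{1\le j\le d}\omega_{T,j}.\tag{4}$$
In that case, some coordinate $(T,j)$ with $j\ge1$ is exactly full.

As in the example of Cook et al. (1990), every feasible choice makes one of a few constraints tight. The additional feature here is that the tight constraint is determined by the order of the levels. No partition of the items into boundedly many groups reveals this order.

Define $f^*(x):=1/r$ if $x$ is the size of a large item. For any other $x$, let $f^*(x):=(1-d/r)x_m$ if $x$ is positive in all coordinates $(T,j)$ with $j\ge1$, and let $f^*(x):=0$ otherwise.

**Proposition 1.** *The function $f^*$ is a VP-DFF.*

**Proof.** Consider vectors whose sum is at most $w$. They include at most one large item of each class, because all items of class $T_j$ exceed $1/2$ in coordinate $(T,j)$. If no vector of the second kind is present, the values of $f^*$ therefore sum to at most 1.

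If such a vector is present, the large items cannot fill any coordinate $(T,j)$ with $j\ge1$. By (4), there are then at most $d$ of them, and the sum is at most $d/r+(1-d/r)=1$. □

Now fix integers $N\ge 2$ and $Q\ge5$, and put $\kappa:=1/Q$. Let $\Lambda$ be the set of the $N$ largest levels. The *small item* $\ell_0$ has size $\kappa(3d)^{-N}$ in the coordinates $(T,j)$ with $j\ge1$, size $\kappa$ in coordinate $m$, and size zero elsewhere.

### 4.2. Tight functions

A *configuration* consists of one large item from each class, or equivalently of a family of levels $\omega=(\omega_{T,j})$. It is *feasible* if (4) holds for every $T$.

A *box* is a product $X=\prod_{T\in\mathcal T}X_T$ of nonempty sets $X_T\subseteq\Lambda$, and its *width* is $\min_T|X_T|$. A configuration *lies in* $X$ if $\omega_{T,j}\in X_T$ for all $T$ and $j$. For $x\in X$, we denote by $\bar x$ the feasible configuration with $\omega_{T,j}=x_T$.

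For a VP-DFF $f$, put
$$g_f(\omega):=1-\sum_{\ell\in\omega}f(\ell),\qquad\gamma_f:=Qf(\ell_0),$$
where the sum is over the $r$ items of $\omega$. Note that $g_f\ge0$ on feasible configurations.

**Definition 2.** For $\sigma>0$, the function $f$ is *$\sigma$-tight* on $X$ if $g_f(\omega)<\sigma\gamma_f$ for every configuration in $X$, feasible or not.

Tightness implies $\gamma_f>0$. We will trace tightness down through the layers of a superposition.

To pass through convex combinations, we use a distribution $\mu_X$ on feasible configurations. Choose $x\in X$ uniformly. With probability $1-\kappa$, return $\bar x$. With probability $\kappa$, proceed as follows.

1. Choose $T\in\mathcal T$ and $j\in\{1,\dots,d\}$ uniformly, and obtain $x'$ from $x$ by resampling coordinate $T$ uniformly.
2. Return the configuration that agrees with $\bar x$ outside $T$, and has $\omega_{T,j}=\min\{x_T,x'_T\}$ and $\omega_{T,j'}=\max\{x_T,x'_T\}$ for all $j'\ne j$.

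This configuration is feasible because $d\ge2$.

When $r>d+1$, we need two classical facts. In both, the number of factors, the integer $t$, and the density or the number of colours are fixed, and all factors are sufficiently large.

- Every subset of given positive density in a product of finite sets contains a product of $t$-element subsets (Erdős, 1964).
- If the products of 2-element subsets of the factors are finitely coloured, there are $t$-element subsets of the factors within which all such products have one colour (the product Ramsey theorem; Graham et al., 1990).

In the next two lemmas, $t'$ depends only on $t,d,r$ and $Q$. The symbol $C$ denotes constants depending only on $d$.

**Lemma 3.** *For every $t$ there is a $t'$ with the following property. Let $0<\sigma\le1-3\kappa$, let $X$ have width at least $t'$, and let $f$ be a VP-DFF with $\mathbb E_{\mu_X}g_f<\sigma\gamma_f$. Then $f$ is $(\sigma+3\kappa)$-tight on a sub-box of width at least $t$. If $r=d+1$, one can take $t'=Q^Ct$.*

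**Proof.** We first bound the variation of $f$ within each class, and then apply the pigeonhole principle. Implicit constants depend only on $d$ and $r$.

The hypothesis implies $\gamma_f>0$. Let $G:=g_f/\gamma_f$, and let $h_p(x)$ be the value of $f/\gamma_f$ on the item of class $p$ in $\bar x$. Since $G\ge0$ on the support of $\mu_X$,
$$\mathbb E\,G(\bar x)<\frac\sigma{1-\kappa}\le\sigma+\kappa.\tag{5}$$
Likewise, for each fixed $T$ and $j$, the configuration $\omega$ of step 2 satisfies $\mathbb E\,G(\omega)=O(Q)$.

Fix $T$, and let $D_p:=h_p(x)-h_p(x')$. The configuration $\omega$ is obtained from one of $\bar x,\bar x'$ by taking the item of class $T_j$ from the other. Hence
$$|D_{T_j}|\le G(\omega)+G(\bar x)+G(\bar x')\qquad(j\ge1).$$
Moreover, $D_p=0$ for $p\notin T$, and $\sum_pD_p=G(\bar x')-G(\bar x)$. It follows that $\mathbb E|D_p|=O(Q)$ for all $p$, including $p=T_0$.

Resampling the coordinates one at a time gives $\mathbb E|h_p(x)-h_p(y)|=O(Q)$ for independent uniform $x,y\in X$. So there are constants $e_p$ with $\mathbb E|h_p(x)-e_p|=O(Q)$.

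By (5) and Markov's inequality, $G(\bar x)<\sigma+2\kappa$ holds with probability at least $\kappa$. A second use of Markov's inequality shows that, with probability at least $\kappa/2$, this holds together with $|h_p(x)-e_p|=O(Q^2)$ for all $p$. Cut these $r$ ranges into intervals of length $\kappa/r$. We obtain a set $Y\subseteq X$ of density $\Omega(Q^{-3r-1})$ on which $G(\bar x)<\sigma+2\kappa$ and each $h_p$ varies by at most $\kappa/r$.

If $r=d+1$, then $|\mathcal T|=1$ and $Y$ is itself a box. Otherwise, for large $t'$, it contains a box of width $t$ by the theorem of Erdős. Each item of a configuration in this box belongs to $\bar y$ for some $y$ in the box. Therefore $G<\sigma+2\kappa+r\cdot\kappa/r$ on all such configurations. □

**Lemma 4.** *For every $t$ there is a $t'$ with the following property. Let $\sigma\in(0,1]$ be a multiple of $\kappa$, and let $f=F(f_1,\dots,f_d)$, where $F,f_1,\dots,f_d$ are VP-DFFs. If $f$ is $\sigma$-tight on a box $X$ of width at least $t'$, then some $f_i$ is $(\sigma+\kappa)$-tight on a sub-box of width at least $t$. If $r=d+1$, one can take $t'=Q^Ct$.*

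**Proof.** Write $g_i,\gamma_i$ for $g_{f_i},\gamma_{f_i}$. We first observe that
$$\text{every configuration }\omega\text{ in }X\text{ has }g_i(\omega)<\sigma\gamma_i\text{ for some }i.\tag{6}$$
Otherwise, each $f_i$ sums to at most 1 over $\omega$ together with $\sigma Q$ small items. Since $F$ is a VP-DFF, so does $f$. This means that $g_f(\omega)\ge\sigma\gamma_f$, contrary to tightness.

Next, we pass to a sub-box on which the $f_i$ behave regularly. Put
$$\eta:=\frac{\kappa}{(d+1)|\mathcal T|},\qquad\delta:=(d+1)^{-|\mathcal T|-1}.$$
A function on a box is *flat* in direction $T$ if changing coordinate $T$ alone changes it by at most $\eta$. It is *spread* in direction $T$ if, on each line in that direction, at most a fraction $\delta$ of the points have values in any one closed interval of length 2.

For each $i$ with $\gamma_i>0$, define $G_i$ and $h_{i,p}$ from $f_i$ as in Lemma 3. We claim that, on some sub-box $X'$ of width at least $t$, each $h_{i,p}$ is flat or spread in each direction.

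If $r=d+1$, there is one direction. A function that is not spread is flat on a subset of density at least $\delta/\lceil2/\eta\rceil$, and flatness passes to subsets. At most $d(d+1)$ such restrictions prove the claim with $t'=Q^Ct$.

In general, colour each product $\prod_T\{u_T,v_T\}$, where $u_T<v_T$, by recording for each $h_{i,p}$ and each $T$ whether replacing $u_T$ by $v_T$ in the point $u$ changes $h_{i,p}$ by more than $\eta$. Take a wide monochromatic box, and delete the largest element of each factor. Any two remaining points that differ in one coordinate occur in such a comparison. In each direction, each function is therefore flat, or has values pairwise more than $\eta$ apart on every line. In the latter case it is spread once the width is at least $(2/\eta+1)/\delta$. This proves the claim.

Call the variable $\omega_{T,j}$ *flat for $i$* if $h_{i,T_j}$ is flat in direction $T$ on $X'$, and *spread for $i$* otherwise. Call $i$ *active* if $\gamma_i>0$ and some variable is spread for $i$.

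Suppose that no $f_i$ is $(\sigma+\kappa)$-tight on $X'$. If $\gamma_i>0$ and $i$ is not active, then $G_i$ varies by at most $\kappa$ over the configurations in $X'$, so $G_i\ge\sigma$ on all of them. We now contradict (6), distinguishing two cases.

1. *There are indices $j(T)\in\{1,\dots,d\}$, $T\in\mathcal T$, such that each active $i$ satisfies one of the following conditions for some $T$: a variable $\omega_{T,j}$ with $j\notin\{0,j(T)\}$ is spread for $i$; or $\omega_{T,0}$ is spread and $\omega_{T,j(T)}$ is flat for $i$.*

   Draw a uniform configuration in $X'$ subject to $\omega_{T,0}=\omega_{T,j(T)}$ for all $T$. It is feasible with probability at least $d^{-|\mathcal T|}>d\delta$.

   For an active $i$, condition on everything except its spread variable or, under the second condition, the common value of the pair. The event $G_i\in[0,1]$ then confines a spread function to an interval of length at most $1+\eta\le2$. It has probability at most $\delta$.

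   Hence some feasible configuration has $G_i\notin[0,1]$, and so $G_i>1$, for all active $i$. It also satisfies $g_i\ge0=\sigma\gamma_i$ whenever $\gamma_i=0$. This contradicts (6).

2. *There are no such indices.*

   For each active $i$ that has a spread variable $\omega_{T,j}$ with $j\ge1$, mark one such variable. If every $T$ had an unmarked index $j(T)\ge1$, case 1 would apply. So, however the marks are chosen, some $T$ has all of $\omega_{T,1},\dots,\omega_{T,d}$ marked.

   This uses all $d$ functions. After renumbering them, $\omega_{T,i}$ is spread for $i$. Every $\omega_{T,j}$ with $j\notin\{0,i\}$ is flat for $i$, since otherwise the mark of $i$ could be moved there.

   Fix the levels outside $T$ as in some $\bar x$ with $x\in X'$. Draw the $d+1$ levels of $T$ independently and uniformly from $X'_T$. With probability at least $1/(d+1)>d\delta$, the level $\omega_{T,0}$ is a largest one.

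   In this event, for each $i$, raising one level $\omega_{T,j}$ with $j\notin\{0,i\}$ to $\omega_{T,0}$ gives a feasible configuration. That variable is flat for $i$, so $G_i(\omega)\ge-\eta\ge-1$. On the other hand, $G_i\in[-1,1]$ has probability at most $\delta$. Hence some configuration has $G_i>1$ for all $i$, again contradicting (6). □

### 4.3. The worst-case ratio

**Theorem 1.** *Let $d\ge2$ and $r\ge d+1$, and let $m$ satisfy (2). For all integers $k\ge0$ and $Q>4(k+1)$, there is an instance of the $m$D-VPP with*
$$z_{CG}\ \ge\ z[f^*]\ \ge\ \left(1+\Big(1-\frac dr\Big)\Big(1-\frac{4(k+1)}Q\Big)\right)z_{d,k}.$$
*If $r=d+1$, the instance has at most $Q^{C(k+1)}$ item types, where $C$ depends only on $d$.*

**Proof.** Let $\sigma_s:=1-4(s+1)\kappa>0$ for $0\le s\le k$. We show by induction that there are numbers $t_s$, independent of $N$, such that
$$\mathbb E_{\mu_X}g_f\ge\sigma_s\gamma_f\quad\text{for all }f\in\mathcal S_{d,s}\text{ and all boxes }X\text{ of width at least }t_s.\tag{7}$$
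This inequality is preserved by convex combinations, so only projections and compositions need to be examined.

Let $s=0$. For suitable $t_0$, Lemma 3 shows that a projection violating (7) is $(1-\kappa)$-tight on a box of width at least 2. No projection has this property:

- for coordinate $m$, we have $g_f=\gamma_f=1$;
- for $(T,j)$ with $j\ge1$, we have $g_f=\omega_{T,0}-\omega_{T,j}$ by (3), which is at least $(3d)^{-N}=\gamma_f$ whenever it is positive;
- for every other coordinate, $\gamma_f=0$.

Let $s\ge1$, and choose $t_s$ from $t_{s-1}$ by Lemmas 3 and 4. If a composition $F(f_1,\dots,f_d)$ violates (7), these lemmas give an $f_i\in\mathcal S_{d,s-1}$ that is $(\sigma_s+4\kappa)$-tight on a box $X'$ of width at least $t_{s-1}$. Since $\sigma_s+4\kappa=\sigma_{s-1}$, averaging over $\mu_{X'}$ contradicts the induction hypothesis.

Now take $N=t_k$ and $X=\Lambda^{\mathcal T}$. Let $B$ be a common denominator of the probabilities of $\mu_X$. Give each large item with levels in $\Lambda$ a demand equal to $B$ times the probability that it occurs under $\mu_X$. Give the small item the demand $B\sigma_kQ$. By (7), every $f\in\mathcal S_{d,k}$ has
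$$z[f]=B\big(1-\mathbb E_{\mu_X}g_f+\sigma_k\gamma_f\big)\le B,$$
whereas $z[f^*]=B\big(1+(1-d/r)\sigma_k\big)$.

If $r=d+1$, there are $(d+1)t_k+1$ item types. Each application of a lemma multiplies the required width by at most $Q^C$, which gives the stated bound. □

Letting $Q$ tend to infinity gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $\rho_{d,k}(m)\ge2-d/r$ for every $k$. In particular, $\rho_{d,k}(d+2)\ge(d+2)/(d+1)$, and $\rho_{2,k}(4)\ge4/3$.*

**Corollary 2.** *Let $d,r,m$ be as in Theorem 1. For every $k$ and $\varepsilon>0$, there is a knapsack problem $\max\{c\cdot a:\sum_i a_i\ell_i\le w,\ a\in\mathbb N^n\}$ with $m$ constraints whose integrality gap is at least $2-d/r-\varepsilon$, both over the $k$th $d$-aggregation closure and over the $k$th split closure. For $d=2$ and $r=3$, this gives the gap $4/3-\varepsilon$ with four constraints.*

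**Proof.** Take the items of Theorem 1 with $Q$ large, and put $c_i=f^*(\ell_i)$. The integer optimum is 1. By Section 3.2, both closures contain the point $b/z_{d,k}$, whose value is $z[f^*]/z_{d,k}$. □

## 5. Superpositions of logarithmic depth

In this section, $d=2$ and the instance is arbitrary. Let $c$ be an optimal solution of (1), so that $0\le c_i\le1$. Fix $\theta>0$, and put
$$V:=\{i:c_i>\theta\},\qquad W:=\{i:c_i\le\theta\},\qquad R:=(m+1)/\theta.$$
We write $a_S$ for the vector $a$ with its components outside $S$ set to zero, and $a(S):=\sum_{i\in S}a_i$.

A basic solution of a linear program with $m$ packing constraints has at most $m$ nonzero components. Rounding it down, as in Frieze and Clarke (1984), gives
$$c\cdot a\le m+1\quad\text{and hence}\quad a(V)\le R\qquad(a\in P_0).\tag{8}$$
The same argument, applied to the items of $W$ and the residual capacity, gives
$$c\cdot a\le1+m\theta\qquad(a\in P_0,\ a_V\text{ integral}).\tag{9}$$

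Let $\Delta(a):=\max_{S\subseteq V}\operatorname{dist}(a(S),\mathbb Z)$. The next lemma shows that one layer of two-dimensional functions makes (9) stable, with a constant that depends neither on $n$ nor on the sizes.

**Lemma 5.** *There is an $L=L(m,\theta)$ such that $c\cdot a\le1+m\theta+L\Delta(a)$ for all $a\in P_1$.*

**Proof.** By (8), we may assume that $\Delta:=\Delta(a)<1/3$. Let $u$ be obtained by rounding each component of $a_V$ to the nearest integer.

Add up the positive deviations $a_i-u_i$, $i\in V$, one at a time. Each is at most $\Delta$, and each partial sum is within $\Delta$ of an integer. Since $2\Delta<1-\Delta$, no partial sum exceeds $\Delta$. The negative deviations behave likewise, so
$$\|a_V-u\|_1\le2\Delta,\qquad\|u\|_1\le R+1.\tag{10}$$

Let $U$ be the support of $u$, and let $A:=1+m\theta-c\cdot u$. There is a $\lambda\in\mathbb R^m_+$ with
$$\lambda\cdot\ell_i\ge c_i\quad(i\in W),\qquad\lambda\cdot\Big(w-\sum_iu_i\ell_i\Big)\le A.$$
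If $u$ is a pattern, this follows from (9) by duality. Otherwise, take any $\lambda$ satisfying the first condition and increase it in a coordinate that $u$ overloads.

The two inequalities $\sum_iv_i(\lambda\cdot\ell_i)\le\lambda\cdot w$ and $c\cdot v\le m+1$ hold for all $v\in P_0$. By Lemma 1, the point $a_{U\cup W}\in P_1$ is a convex combination of points $v\in\mathbb N^n$ that satisfy both. These points are supported on $U\cup W$. Each of them has $v(U)\le R$ and
$$c\cdot v_W\le\lambda\cdot\Big(w-\sum_{i\in U}v_i\ell_i\Big)\le A-\sum_{i\in U}(\lambda\cdot\ell_i)(v_i-u_i).$$
Hence the following system in $y\in\mathbb R^U$, with one inequality for each such $v$, is solvable:
$$\sum_{i\in U}y_i(v_i-u_i)\ge c\cdot v_W-A.\tag{11}$$

It has at most $R+1$ unknowns and integer coefficients of absolute value at most $R+1$. Its right-hand sides are bounded in terms of $m$ and $\theta$. Applying Cramer's rule to the equations of a minimal face gives a solution with $\|y\|_\infty\le L'$, where $L'$ depends only on $m$ and $\theta$.

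Averaging (11) for this solution and using (10), we get $c\cdot a_W\le A+2L'\Delta$. Also $c\cdot a_V\le c\cdot u+2\Delta$. The sum of these two inequalities proves the lemma. □

It remains to make $\Delta$ small. We use an entropy argument similar to the conditioning arguments for convex hierarchies (Raghavendra and Tan, 2012).

**Theorem 2.** *For every $m$ and $\varepsilon>0$ there is a constant $C(m,\varepsilon)$ such that every instance of the $m$D-VPP with $n$ item types satisfies*
$$z_{CG}\le(1+\varepsilon)\,z_{2,k}\qquad\text{whenever }k\ge C(m,\varepsilon)\ln(n+1).$$

**Proof.** Take $\theta=\varepsilon/(2m)$ and $a^0:=b/z_{2,k}\in P_k$. We construct a martingale $a^0,\dots,a^k$ with $a^j\in P_{k-j}$.

Given $a^j$, choose a set $S$ attaining $\Delta(a^j)$. By Lemma 2, $a^j$ is the mean of a finitely supported random point $a^{j+1}\in P_{k-j-1}$ for which $a^{j+1}(S)$ is at most $\lfloor a^j(S)\rfloor$ or at least $\lfloor a^j(S)\rfloor+1$. In particular,
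$$\|a^{j+1}_V-a^j_V\|_1\ge\Delta(a^j).$$

By (8), the numbers $a^j_i/R$ for $i\in V$, together with $1-a^j(V)/R$, form a probability vector $q^j$. Its entropy $H(q^j)$ lies in $[0,\ln(n+1)]$. Conditionally on $a^j$, the mean of $q^{j+1}$ is $q^j$, so Pinsker's inequality gives
$$H(q^j)-\mathbb E\,H(q^{j+1})=\mathbb E\,\mathrm{KL}(q^{j+1}\,\|\,q^j)\ge\tfrac12\mathbb E\|q^{j+1}-q^j\|_1^2\ge\frac{\Delta(a^j)^2}{2R^2}.$$
Taking expectations and summing, we find a $j<k$ with $\mathbb E\,\Delta(a^j)\le R\sqrt{2\ln(n+1)/k}$. Since $a^j\in P_1$, Lemma 5 yields
$$\frac{z_{CG}}{z_{2,k}}=c\cdot a^0=\mathbb E\,[c\cdot a^j]\le1+\frac\varepsilon2+LR\sqrt{\frac{2\ln(n+1)}k}.$$
The theorem follows with $C(m,\varepsilon)=8L^2R^2/\varepsilon^2$. □

**Corollary 3.** *Fix $d,m$ with $2\le d\le m-2$, and fix $0<\varepsilon<1/(d+1)$. Let $K(n)$ be the least $k$ such that $z_{CG}\le(1+\varepsilon)z_{d,k}$ on all instances of the $m$D-VPP with at most $n$ item types. Then*
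$$K(n)=\Omega\Big(\frac{\log n}{\log\log n}\Big)\qquad\text{and}\qquad K(n)=O(\log n).$$

**Proof.** The upper bound follows from Theorem 2. For the lower bound, choose a positive integer $A$ with $(1-4/A)/(d+1)>\varepsilon$. Apply Theorem 1 with $r=d+1$ and $Q=A(k+1)$. It gives $K(n)>k$ whenever $n\ge(A(k+1))^{C(k+1)}$. □

## 6. Conclusions

No fixed dimension supplies enough dual-feasible functions to approach the column generation bound by superpositions of bounded depth. Two additional coordinates already force a constant loss, and the single explicit function $f^*$ witnesses this loss at every depth. If the depth may grow with the number of item types, two-dimensional functions suffice in every fixed dimension. For $m\ge4$ and $\varepsilon<1/3$, logarithmic depth is then nearly optimal.

We have not decided whether bounded depth suffices for $m=d+1$ when $d\ge2$, and a factor $\log\log n$ remains in Corollary 3. Theorem 1 concerns the superpositions of Definition 1, so it does not cover constructions that use all $m$ coordinates directly, such as Classes II–V of Alves et al. (2014) applied in dimension $m$. Theorem 2 is an existence result and does not provide a fast procedure for finding the superposition.
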